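\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Fine-tuning over Slow Networks with Limited Memory:\\
Either the Activations or the Weights Must Be Sent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that does not fit on one machine is split across several, at the price of
sending activations over the network. Many methods lower this price by spending
storage on caches, codebooks, or replicated and coded weights. Could such a method
remove it? The architecture and data are public and the designer chooses what each
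machine stores, so lower bounds for a fixed split do not decide this. We give an
unconditional answer. For an explicit residual network with $d$-bit activations and
$P$ bits of weights, let each of two machines hold an \emph{arbitrary} $M$-bit
encoding of the weights, with $P/2\le M\le 0.99P$. Then a batch of $q$ new examples
costs $(1-o(1))\min\{qd,\,P-M\}$ bits, even if only one bit about its outputs is
wanted. Sending the plain activations or sending the missing weights is therefore
optimal, including the leading constant. For the same network we determine the
trade-off between bits and gradient variance, and show that one-pass fine-tuning of
$D$ parameters takes $\Theta(dD)$ bits, which can be $\Theta(d)$ times the size of
the model. For standard GELU residual networks at high precision, with a polynomial
head, we show that $\Theta(d)$ numbers per example must be sent even when the
dataset is known in advance and memory may be used to cache its activations.
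\end{abstract}

\section{Introduction}

Training on geographically scattered machines is limited by the links between them.
When every machine holds a replica of the model, the links can be used sparingly:
the machines process many examples locally and synchronize
rarely~\cite{diloco}. Large models remove this option. Pipeline and tensor
parallelism~\cite{gpipe,megatron} send activations for every example, and fully
sharded data parallelism~\cite{zero} sends weights for every batch.

Wang et al.~\cite{aqsgd} showed that storage can pay for part of this traffic. Their
algorithm \texttt{AQ-SGD} keeps the last activation of every training example and
sends only a quantized change. They left open how to handle data that is too large
to cache or is seen only once, and suggested storing cluster centers instead. Later
work replaces the cache by sample reuse~\cite{clapping}, better
quantizers~\cite{tah}, or learned subspaces and bottlenecks~\cite{mapl,resbm}.

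However, these results do not say how far one can go. The obstacle to a lower bound
is that nothing in a training cluster is inherently private. Data is cheap to copy,
the architecture is known, and the weights can be distributed in any form. A machine
could hold some layers, a distilled copy of the others, a codebook, and parity checks
of all weights. The only constraint is that no machine has room for the entire model.
We ask what this constraint alone implies:
\begin{itemize}
\item {\bf Q1.} {\em Is there always a way to fill the memories so that an example
costs much less than its activation?}
\item {\bf Q2.} {\em If not, can training avoid this cost through noisy gradients,
local steps, or cached activations?}
\end{itemize}

We answer both questions negatively (Table~\ref{tab:summary}).
{\bf \underline{(Contribution 1)}} For an explicit network we determine the cost of
a batch, optimized over all memory contents and all interactive protocols, up to a
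factor arbitrarily close to one. It is the smaller of the size of the activations and
the size of the missing weights. For a single example, memory for 99\% of the model
is no better than memory for half of it. To our knowledge this is the first tight
communication bound for model parallelism that assumes nothing about how the weights
are stored or the network is evaluated.
{\bf \underline{(Contribution 2)}} For this network, no unbiased compressed gradient
is more than a constant factor better than dropping examples.
{\bf \underline{(Contribution 3)}} We prove a tight bound for an entire one-pass
training run. The algorithm need not compute any output or gradient along the way,
and may take exponentially many silent steps.
{\bf \underline{(Contribution 4)}} We prove a bound of the same order for ordinary
GELU residual networks with random weights, in the limit of high precision. It holds
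on a fixed, known dataset, and so applies to activation caches.

\begin{table}[t]
\centering\small
\caption{Summary of results. Neither machine can hold the model, and all lower bounds
allow arbitrary encodings of the weights.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Task & Network & Bits needed & Matched by\\
\midrule
One bit about a batch of $q$ examples & binary & $(1-\eta)\min\{qd,P-M\}$ & activations or weights\\
Gradient with second moment $\times\kappa$ & binary & $\Omega(qd/\kappa)$ & dropping examples\\
Training $D$ parameters & binary & $\Omega(dD)$ & pipelined SGD\\
One query on a known dataset & GELU, $p$-bit & $\Omega(dp)$ & activations\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview and Problem Formulation}\label{sec:setup}

As in~\cite{aqsgd}, we mainly consider two machines, Machine $a$ and Machine $b$.
Either may stand for a whole site with fast internal links.

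\paragraph{Memory and Communication.}
The weights $W$ are uniform over $2^P$ possibilities. The memories hold $A$ and $B$,
which are arbitrary random variables, jointly distributed with $W$, that take at most
$2^M$ values each. They may have been prepared at unlimited cost from $W$ and from
any number of earlier examples. A new batch, independent of $(W,A,B)$, is then shown
to both machines for free. They run a randomized interactive protocol that exchanges
at most $c$ bits, with unlimited computation and scratch space. As usual, the next
speaker and the end of the protocol are determined by the public input, the public
coins, and the bits exchanged so far. Either machine may announce the answer.

\paragraph{Difficulties with Arbitrary Sharding.}
The choice of $A$ and $B$ can matter a great deal. The scalar
$\langle u,V\sigma(Wx)\rangle$ costs a whole hidden vector in a pipeline that splits
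$W$ from $V$, but only one number if the hidden units are split
instead~\cite{megatron}. Replication and coding give further savings in other
problems~\cite{cdc,shutty}. A counting argument, which says that the messages must
supply what a machine does not know about the answer, cannot prove more than the
length of the answer. Our answer will have one bit, and we want to prove $d$.

\paragraph{The Network.}
The weights are matrices $W_1,\dots,W_L\in\F_2^{d\times d}$, so $P=Ld^2$. Fix a
divisor $w$ of $d$. An example $\xi$ consists of vectors $x_1,\dots,x_L\in\F_2^d$,
Toeplitz matrices $U_1,\dots,U_L\in\F_2^{d\times d}$, and tables
$T_1,\dots,T_{d/w}\colon\F_2^w\to\{\pm1\}$, all independent and uniform. Set $h_0=0$
and
\begin{equation}\label{eq:net}
h_\ell=h_{\ell-1}+U_\ell W_\ell(h_{\ell-1}+x_\ell),\qquad
F_W(\xi)=\prod_{j=1}^{d/w}T_j\big(h_L^{(j)}\big),
\end{equation}
where $h_L^{(j)}$ is the $j$-th block of $w$ bits. Each residual block is a dense
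layer followed by a data-dependent convolution. The last layer is a hard attention
layer in which each head retrieves one sign from the example. For constant $w$, an
example has $O(P/d)$ bits.

\paragraph{The Fine-tuning Problem.}
The backbone is frozen, and the trainable parameter $\theta\in\R^D$ has one scale for
each of $D$ token types. A training example is $(\xi,j,y)$, where $j$ is uniform in
$[D]$ and $y=\theta^*_jF_W(\xi)$. The target $\theta^*$ is uniform in $\{\pm1\}^D$
and independent of $W$ and of the initial memories. The loss is
\begin{equation}\label{eq:loss}
f(\theta)=\E\,\tfrac12\big(\theta_jF_W(\xi)-y\big)^2=\frac{\|\theta-\theta^*\|^2}{2D}.
\end{equation}
This is a perfectly conditioned quadratic with $f(0)=1/2$, so optimization itself
poses no difficulty.

\paragraph{Notation.}
We write $q$ for the batch size, $N$ for the number of examples, and $s$ for the
number of bits by which a memory falls short of the model. The logarithm $\log$ has
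base two.

\section{The Cost of a Batch: Theoretical Analysis}

\subsection{Activations or Weights}

\paragraph{Assumptions.} Fix $\eta\in(0,1/2]$.
\begin{itemize}
\item \textbf{(A1: Memory)} $M\le P-s$, where $s\ge16d^2/\eta$ is an integer.
\item \textbf{(A2: Size)} $d\ge\frac8\eta\log(2Ld)$ and
$w\ge\frac4\eta\log\lceil 32P/(\eta s)\rceil$.
\end{itemize}
A1 asks that each memory be short by a constant number of layers. If $s$ is a fixed
fraction of $P$, then $w$ and $L$ can be constants and $d$ any large multiple of $w$.

\begin{thm}\label{thm:main}
Under A1 and A2, for every $q\ge1$ and all memory contents, a protocol that exchanges
at most $c$ bits guesses $\prod_{i=1}^qF_W(\xi_i)$ with probability at most
\begin{equation}\label{eq:main}
\frac12+\frac12\cdot2^{-\left((1-\eta)\min\{qd,\,s\}-c\right)/4}.
\end{equation}
Conversely, if $M=P-s\ge P/2$ and $L$ is even, then $\min\{qd,s\}$ bits suffice to
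compute all $q$ outputs.
\end{thm}

For given labels, the number of mistakes on a batch determines this product. The
bound therefore applies to computing the batch loss.

The proof is in Appendix~\ref{app:main}, and its idea is as follows. Form a bipartite
graph whose vertices are the possible memory contents and whose edges are the possible
weights. The batch gives each edge a sign. A short protocol forces the signed
adjacency matrix to have a large norm, so we bound that norm by counting closed walks.
The graph is chosen by the algorithm and may be exponentially sparse. We use only that
each step of a walk reaches weights with about $s$ bits of entropy, whose activations
rarely agree with earlier ones. The count loses a factor $2^M$ for the starting
vertex, far more than one example can repay. We therefore run the protocol on many
batches \emph{with the same memories}, until the activations total nearly $s$ bits.
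Walks of length $O(P/(\eta s))$ then repay the loss, and taking a root returns to one
batch.

\paragraph{Tightness.}
Store the first $M$ bits of $W$ on Machine $a$ and the last $M$ on Machine $b$.
Machine $a$ sends either $h_{L/2}$ for every example or the $s$ bits that Machine $b$
lacks. This proves the converse in Theorem~\ref{thm:main}. In particular, on this
network no stored cluster centers, codebook or distilled predictor saves more than an
$\eta$ fraction of the traffic, up to an additive constant.

\paragraph{More Than Two Machines.}
Consider $K$ machines on any network, with the message lengths fixed in advance.

\begin{cor}\label{cor:K}
Let $s,d,w$ be as in A1 and A2. Suppose the product of $q\le s/d$ outputs is guessed
with probability $2/3$. Every cut that has at most $P-s$ bits of memory on each side
carries at least $(1-\eta)qd-7$ bits. If any $K-1$ machines together have at most
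$P-s$ bits, this holds for each link of a chain, and in any topology the total traffic
is at least $\frac K2((1-\eta)qd-7)$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the two sides, and use $4\log3<7$. For the total, sum
over the $K$ cuts that isolate one machine. Each bit is counted twice.
\end{proof}

A plain pipeline sends $qd$ bits on each of $K-1$ links. In this regime it is
asymptotically optimal on a chain, and within a factor of two in every topology.

\subsection{Lossy Gradients}

SGD does not need exact outputs. The next result says that $c$ bits reveal only
$O(c/d)$ outputs' worth of information, however they are spread over the batch. Let
$z=(F_W(\xi_i))_{i\le q}$. The \emph{view} of a machine consists of its memory, the
batch, the coins and the transcript.

\begin{thm}\label{thm:lossy}
Assume A1, A2 and $q\le s/d$. In a $c$-bit protocol, the mutual information between
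$z$ and the view of either machine is at most
\[
J=16c/d+2^{2-d/32}\quad\text{nats}.
\]
If each coordinate of $\hat z$ is computed by a designated machine and
$\E[\hat z\mid z]=z$, then $\E\|\hat z\|^2\ge\frac{q}{4J}\|z\|^2$.
\end{thm}

For a batch with given labels and distinct token types, the gradient of the summed
loss at $\theta=0$ has entries $-y_iz_i$. So for $d\le c\le qd$, every unbiased
$c$-bit gradient has its second moment inflated by $\Omega(qd/c)$. Sending the
activations of $\lfloor c/d\rfloor$ random examples and rescaling attains this order.
The proof is in Appendix~\ref{app:lossy}.

\section{Consequences for Fine-tuning}

\subsection{End-to-end Communication}

A bound for one batch does not by itself bound training. An algorithm might
accumulate sketches of many examples in silence and decode them much later. We now
allow this.

\paragraph{Training Algorithms.}
A stream of $N$ independent training examples arrives in batches of $q$, and each
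batch is shown once to both machines. Between steps a machine keeps $M$ bits of
\emph{storage} and $S$ bits of \emph{working memory}, both initialized arbitrarily
from $W$. In each step the machines run a protocol, possibly an empty one, whose public
input is the batch and the step number. Each then rewrites its working memory in any
way. If the step had a nonempty transcript, each may also replace its storage by a
fixed function of that storage and the transcript. Thus storage can hold re-encoded
weights and caches built from messages, while working memory can hold parameters,
optimizer state and sketches of raw data. The output $\hat\theta$ is any function of
the final contents of both machines.

\begin{thm}\label{thm:train}
Assume A1 and A2, and let
\[
M\le P-2s,\qquad S\le s/20,\qquad q\le s/d,\qquad N\le2^{d/200},\qquad
100s/d\le D\le s/100 .
\]
Every training algorithm that exchanges at most $dD/2000$ bits in total satisfies
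\[
\Pr[f(\hat\theta)\le1/8]\le3e^{-D/50}.
\]
\end{thm}

The proof, in Appendix~\ref{app:train}, shows that after $c$ bits the distribution of
the final state is close to a polynomial of degree $O((c+s)/d)$ in $\theta^*$.

\paragraph{Tightness.}
Let $L$ be even, $M\ge P/2$, $S\ge2D$ and $N\ge6D$. Run a pipeline, starting at
$\theta=0$, with one SGD update of step size one per example. Each update sets
$\theta_j=\theta^*_j$. After $5D$ examples, rounded up to whole batches, Markov's
inequality gives $f\le1/8$ with probability at least $1-4e^{-5}$. This takes at most
$6dD$ bits, so the complexity is $\Theta(dD)$. For $s,D=\Theta(P)$ it is $\Theta(dP)$,
whereas a machine that could store the model would need no communication at all.

\subsection{Standard Networks and Cached Activations}

We next consider an ordinary architecture and repeated examples. Let $\sigma$ be the
GELU activation, and set $g_0(x)=x\in\R^d$ and
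\begin{equation}\label{eq:gelu}
g_\ell(x)=g_{\ell-1}(x)+V_\ell\,\sigma\big(W_\ell\,g_{\ell-1}(x)+b_\ell\big),
\qquad V_\ell,W_\ell\in\R^{d\times d},\quad b_\ell\in\R^d .
\end{equation}
The $n=Ld(2d+1)$ weights are independent and uniform on the $p$-bit grid
$\{-1+2^{1-p}i:0\le i<2^p\}$, so now $P=np$. Fix $v_1,\dots,v_{8d}\in\R^d$, any $d$ of
which are linearly independent. A dataset $x_1,\dots,x_N$ is known when the memories
are filled and stays available for free. A query names an example $i$ and the current
coefficients $u\in[-1,1]^{8d\times k}$ of a polynomial head, and asks for the scalar
\[
y(i,u)=\sum_{j=1}^{8d}\sum_{t=1}^ku_{jt}\,\langle v_j,g_L(x_i)\rangle^t .
\]

\begin{thm}\label{thm:gelu}
Let $\gamma\in(0,1/2]$, $k=\lceil4/\gamma\rceil$, $d\ge4/\gamma$ and $N\ge16Ld$. The
following holds for Lebesgue-almost every dataset. Suppose $M\le(1-\gamma)P$, and for
every possible $(W,A,B)$ and every query a $c$-bit protocol returns $y(i,u)$ to within
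$2^{-(k+1)p}$ with probability at least $0.9$. Then
\[
c\ge\gamma dp/32-O(1),
\]
where the $O(1)$ term is independent of $p$, of the memory contents and of the
protocol.
\end{thm}

The proof is in Appendix~\ref{app:gelu}. For fixed $\gamma$ and large $p$, the answer
has $O(p)$ bits, and a pipeline computes it with $O(dp)$ bits when $L$ is even and
$M\ge P/2$. The order of $N$ is also right. If $N\le Ld/(k+2)$ and $M\ge P/2$, one
machine can cache all final activations to the required precision, and nothing is
sent. Once the dataset is a constant factor larger, no cache within the memory budget
saves more than a constant factor.

\section{Related Work}

\textbf{Activation compression.}
\texttt{AQ-SGD}~\cite{aqsgd}, Clapping~\cite{clapping} and TAH-Quant~\cite{tah}
analyze particular compressors for a given split by layers. Subspace and bottleneck
methods~\cite{mapl,resbm} alter the model at the stage boundaries, or rely on structure
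in its activations. Our results show that some such alteration or structure is
necessary in general.

\textbf{Lower bounds on data movement.}
The bounds of Hong and Kung~\cite{hongkung} and Irony et al.~\cite{irony} concern
schedules for a given set of arithmetic operations. Best-partition communication
complexity~\cite{papsip} lets the designer divide the input bits, but not encode them.
Communication--space trade-offs~\cite{bty} fix the division. We borrow from the latter
the idea of cutting a long run into phases.

\textbf{Coded computation and secret sharing.}
Redundant storage can reduce communication~\cite{cdc,shutty}, and homomorphic secret
sharing studies the download needed to compute on shares~\cite{fosli}. The result
closest to our technique is the two-server private information retrieval bound of
Wehner and de Wolf~\cite{wdw}, which sharpens Kerenidis and de Wolf~\cite{kdw}: with an
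$n$-bit table, $t$-bit shares of the index and $\ell$-bit answers,
$t=\Omega(n/2^{2\ell})$. This is essentially Lemma~\ref{lem:spectral} for one table and
no interaction. To give $d$ bits it needs a table with more than $2^d$ entries, whereas
our tables can have constant size. Spectral arguments for such problems are well
established~\cite{agkm}, and limited independence has been used in a related way for
cell-probe bounds~\cite{kpi}. We also use the Cauchy--Schwarz summation over rectangles
familiar from the inner product bound~\cite{cg}, and the polynomial
method~\cite{beals}.

\section{Conclusion}

We showed that the traffic of model parallelism can be forced by the memory constraint
alone. For an explicit network, two machines that cannot hold the model must exchange
as many bits as the activations or the missing weights, whatever they store. The cost
persists for noisy gradients and for complete training runs. At high precision it also
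holds for standard residual networks with activation caches.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

We prove a form of the bound that is strong enough for all later sections. Let $\omega$
be a random variable with finite range and law $\mu$ that determines $W$, $A$ and $B$.
Let $u$ be a public input independent of $\omega$. A \emph{$c$-bit test} is a random
variable
\[
\Gamma=\psi(\omega,\tau)\,\alpha(A,u,\tau)\,\beta(B,u,\tau),
\qquad|\psi|,|\alpha|,|\beta|\le1 .
\]
Here $\tau=\tau(A,B,u)$ takes values in a fixed set of size at most $2^c$, and for each
$u$ its level sets partition all pairs of memory contents into rectangles. The
transcript of a deterministic $c$-bit protocol, padded with zeros, is such a $\tau$.
The factor $\psi$ may use all the weights, but it sees $u$ only through $\tau$.

We need two auxiliary results. The first says that table look-ups are expensive when
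neither machine can predict the positions.

\begin{lem}\label{lem:spectral}
Let $\omega$ determine $Z\in\Sigma^m$, let $\sim$ be a symmetric relation on $\Sigma$,
and let $k\ge1$ be an integer. Suppose that:
\begin{enumerate}
\item[(i)] $u$ determines independent random functions $T_1,\dots,T_m$ from $\Sigma$ to
the unit circle, and
$\E[T_i(z_1)\overline{T_i(z_2)}\cdots T_i(z_{2k-1})\overline{T_i(z_{2k})}]=0$ unless
$z_1,\dots,z_{2k}$ can be split into $k$ related pairs;
\item[(ii)] $\cE$ is a set of values of $\omega$ such that, for all $I\subseteq[m]$ and
$z\in\Sigma^I$, the event $\{\omega\in\cE,\ Z_i\sim z_i\text{ for all }i\in I\}$ has
probability at most $2^{\Delta-\lambda|I|}$ given any value of $A$, and also given any
value of $B$.
\end{enumerate}
Then every $c$-bit test satisfies
\[
\Big|\E\Big[\one_\cE\,\Gamma\prod_{i=1}^mT_i(Z_i)\Big]\Big|^2
\le2^{\,c+2\Delta+M/k-m(\lambda-\log k)} .
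\]
\end{lem}

\begin{proof}
Let $\mu_A,\mu_B$ be the laws of $A,B$, restricted to their supports. For each value
$v$ of $\tau$, define a matrix depending on $u$ by
\[
X_v(a,b)=\frac1{\sqrt{\mu_A(a)\mu_B(b)}}
\sum_{\omega\in\cE:\,A=a,\,B=b}\mu(\omega)\,\psi(\omega,v)\prod_iT_i(Z_i(\omega)).
\]
For fixed $u$, write $\{\tau=v\}=R_v\times R'_v$. Its contribution to the expectation is
the bilinear form of $X_v$ on the vectors $\one_{R_v}\alpha\sqrt{\mu_A}$ and
$\one_{R'_v}\beta\sqrt{\mu_B}$. In absolute value this is at most
$\|X_v\|\sqrt{\mu_A(R_v)\mu_B(R'_v)}$. The rectangles form a partition, so
$\sum_v\mu_A(R_v)\mu_B(R'_v)=1$. By Cauchy--Schwarz, the left side of the claim is at
most
\begin{equation}\label{eq:trace}
\sum_v\E\|X_v\|^2\le2^c\max_v\big(\E\operatorname{tr}(X_vX_v^*)^k\big)^{1/k}.
\end{equation}

Consider the following walk from a value $a_0$ of $A$. Draw $\omega_1$ from $\mu$ given
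$A=a_0$, then $\omega_2$ given $B=B(\omega_1)$, then $\omega_3$ given $A=A(\omega_2)$,
and so on up to $\omega_{2k}$. Expanding the trace gives a sum over $a_0$ and over walks
that stay in $\cE$ and have $A(\omega_{2k})=a_0$. Each walk is weighted by its
probability, by factors $\psi$ or $\bar\psi$ that do not depend on $u$, and by its table
entries, conjugated at even steps. By (i), the expectation over $u$ vanishes unless, for
every $i$, some pairing of $[2k]$ matches related entries of
$Z_i(\omega_1),\dots,Z_i(\omega_{2k})$. We bound the remaining terms in absolute value
and drop the condition $A(\omega_{2k})=a_0$.

There are $((2k-1)!!)^m\le k^{km}$ choices of the $m$ pairings. Fix one, and let $I_j$
be the set of $i$ for which $j$ is the later member of its pair. Then
$\sum_j|I_j|=km$. Given the earlier steps, (ii) bounds the probability that $\omega_j$
meets its requirements by $2^{\Delta-\lambda|I_j|}$. Hence
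\[
\E\operatorname{tr}(X_vX_v^*)^k\le2^M\,k^{km}\,2^{2k\Delta-\lambda km}.
\]
Substituting in \eqref{eq:trace} proves the lemma.
\end{proof}

The second result says that neither machine can predict the activations of
\eqref{eq:net}. Let $x$ denote all the inputs $(x_\ell,U_\ell)$ of $q$ examples, and let
$Z(W,x)\in\F_2^{qd}$ list their final activations. Given $\omega$ and $x$, let $p_A$ be
the probability that $Z(W',x)=Z(W,x)$, where $W'$ is a fresh draw from the law of $W$
given $A$. Define $p_B$ in the same way.

\begin{lem}\label{lem:collision}
Under A1 and A2, if $qd\le s-3d^2$, then $\E p_A$ and $\E p_B$ are at most
$2(L+1)^q2^{-qd}$.
\end{lem}

\begin{proof}
Call $W$ and $W'$ \emph{near} if $\sum_\ell\operatorname{rank}(W_\ell+W'_\ell)<d$. The
difference of a near pair is a sum of $d$ matrices of rank at most one, each placed in
one layer. So each $W$ is near at most $(L2^{2d})^d\le2^{3d^2}$ points. Given $A=a$,
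every value of $W'$ has probability at most $2^{-P}/\mu_A(a)$. Averaging over $a$, the
pair is near with probability at most $2^{3d^2+M-P}\le2^{-qd}$.

Now fix a pair that is not near, and draw one example. Let $h_\ell,h'_\ell$ be the two
sequences of activations, and put
\[
e_\ell=W_\ell(h_{\ell-1}+x_\ell)+W'_\ell(h'_{\ell-1}+x_\ell),
\quad\text{so that}\quad
h_\ell+h'_\ell=h_{\ell-1}+h'_{\ell-1}+U_\ell e_\ell .
\]
Given the inputs of earlier layers, $e_\ell$ is $(W_\ell+W'_\ell)x_\ell$ plus a constant.
Hence all $e_\ell$ vanish with probability at most $2^{-d}$. Otherwise $h_L=h'_L$ forces
$h_\ell=h'_\ell$ at the last layer with $e_\ell\ne0$. A uniform Toeplitz matrix maps any
fixed nonzero vector to a uniform vector, so for each $\ell$ the event
$\{e_\ell\ne0,\ h_\ell=h'_\ell\}$ has probability at most $2^{-d}$. Thus
$\Pr[h_L=h'_L]\le(L+1)2^{-d}$. The $q$ examples are independent of each other and of
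$(W,W')$, which gives the claim.
\end{proof}

\begin{prop}\label{prop:xor}
Under A1 and A2, for every $q\ge1$, every real $c$-bit test with public input
$(\xi_1,\dots,\xi_q)$ satisfies
\[
\Big|\E\Big[\Gamma\prod_{i=1}^qF_W(\xi_i)\Big]\Big|
\le2^{-\left((1-\eta)\min\{qd,\,s\}-c\right)/4}.
\]
\end{prop}

\begin{proof}
Write $\rho$ for the left side. Put $\delta=\eta/4$, $k=\lceil8P/(\delta s)\rceil$ and
$q_0=\lfloor(s-3d^2)/d\rfloor$. The assumptions give
\begin{equation}\label{eq:params}
q_0d\ge(1-\delta)s,\qquad\log k\le\delta w,\qquad2\log(L+1)\le\delta d,\qquad
M/k+8\le\delta s/4 .
\end{equation}

\emph{Case 1: $q_0/2\le q\le q_0$.} For $\Lambda>0$, let $\cE$ be the event that $p_A$
and $p_B$ are both at most $2^{\Delta-qd}$, where $2^\Delta=2\Lambda(L+1)^q$. By
Lemma~\ref{lem:collision} and Markov's inequality, $\cE$ fails with probability at most
$2/\Lambda$.

Fix $x$, and view $Z$ as $m=qd/w$ symbols in $\F_2^w$. By the definition of $\cE$, we
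have $\Pr[\cE,Z=z\mid A=a]\le2^{\Delta-qd}$ for every $z$, and likewise for $B$. Summing
over the symbols outside $I$ gives condition (ii) of Lemma~\ref{lem:spectral}, with
$\lambda=w$ and with equality as the relation. The $m$ uniform sign tables of the batch
satisfy (i). Applying the lemma and averaging over $x$,
\[
\rho\le\frac2\Lambda+2\Lambda\,2^{-G/2},\qquad
G=qd\Big(1-\frac{\log k}w\Big)-2q\log(L+1)-\frac Mk-c .
\]
Take $\Lambda=2^{G/4}$, so that $\rho\le2^{-(G-8)/4}$. Since $qd\ge s/4$,
\eqref{eq:params} yields
\begin{equation}\label{eq:base}
\rho\le2^{-((1-3\delta)qd-c)/4}.
\end{equation}

\emph{Case 2: $q<q_0/2$.} Let $t=\lfloor q_0/q\rfloor$, so that $q_0/2\le tq\le q_0$,
and let $r(\omega)=\E[\Gamma\prod_iF_W(\xi_i)\mid\omega]$. Evaluate the test on $t$
independent batches with the same $\omega$. The product of the $t$ values and
$\operatorname{sign}(r(\omega))^t$ is a $tc$-bit test, because intersections of
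rectangles are rectangles. Its correlation with the product of all $tq$ outputs is
$\E|r(\omega)|^t\ge\rho^t$. Applying Case 1 and taking $t$-th roots gives
\eqref{eq:base} again.

\emph{Case 3: $q>q_0$.} Fix all but $q_0$ examples. Their outputs are now functions of
$W$ and can be absorbed in $\psi$. Case 1 applies, and
$(1-3\delta)q_0d\ge(1-\eta)s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix all coins. The guess is a $c$-bit test with $\psi=1$, and its success probability is
$\frac12+\frac12\E[\Gamma\prod_iF_W(\xi_i)]$. Proposition~\ref{prop:xor} gives
\eqref{eq:main}. The converse was shown after the statement.
\end{proof}

\section{Proof of Theorem~\ref{thm:lossy}}\label{app:lossy}

We use the following consequence of hypercontractivity~\cite[Theorem 9.22]{odonnell}. If
$g$ is a real polynomial of degree at most $Q$ on a Boolean cube with the uniform
measure, then
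\begin{equation}\label{eq:hyper}
\|g\|_2\le e^Q\|g\|_1 .
\end{equation}

The vector $z$ is uniform on $\{\pm1\}^q$. Let $V$ be the view of one machine. The
conditional density of $z$ given $V$, relative to the uniform measure, is
$p_V(y)=\sum_{I\subseteq[q]}\E[z_I\mid V]\,y_I$, where $z_I=\prod_{i\in I}z_i$. Put
$Q=\lfloor8c/d\rfloor$ and suppose $|I|=j>Q$, so that $c<jd/8$. Once the coins and the
examples outside $I$ are fixed, the sign of $\E[z_I\mid V]$ is a $c$-bit test. Since
$jd\le s$, Proposition~\ref{prop:xor} gives
\[
\E\big|\E[z_I\mid V]\big|\le2^{-(jd/2-c)/4}\le2^{-3jd/32}.
\]
Let $\epsilon_V=\sum_{|I|>Q}|\E[z_I\mid V]|$. By A2, $q\le Ld\le2^{d/16}/2$, so
\[
\E\epsilon_V\le\sum_{j\ge1}q^j2^{-3jd/32}\le2^{-d/32}.
\]
The density $p_V$ is uniformly within $\epsilon_V$ of a polynomial of degree at most $Q$.
By \eqref{eq:hyper}, $\|p_V\|_2\le e^Q(1+2\epsilon_V)$. By Jensen's inequality, the
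relative entropy of $p_V$ is at most $2\ln\|p_V\|_2\le2Q+4\epsilon_V$. Averaging over $V$
bounds the mutual information by $J$.

Superadditivity of relative entropy with respect to a product measure, together with
Pinsker's inequality, gives $\sum_i\E(\E[z_i\mid V])^2\le2J$ for each machine. Let $V_i$
be the view of the machine that computes $\hat z_i$. Then
\[
q=\E\langle\hat z,z\rangle=\sum_i\E\big[\hat z_i\,\E[z_i\mid V_i]\big]
\le\big(4J\,\E\|\hat z\|^2\big)^{1/2}.
\]
Since $\|z\|^2=q$, the second claim follows.\qed

\section{Proof of Theorem~\ref{thm:train}}\label{app:train}

Fix the coins, and let $c\le dD/2000$ bound the total communication. Put
$c_0=\lfloor s/20\rfloor$ and $r=\lceil s/d\rceil$. The range of $D$ forces $d\ge10^4$.

\paragraph{Phases.}
A \emph{state} $\sigma$ consists of the number of the next step and the storage and
working memory of both machines. A \emph{phase} starts from a state. It closes at the
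end of the first step in which its communication exceeds $c_0$, or at the end of the
stream. For fixed $W$ and target $\theta$, let $K_\theta(\sigma,\sigma')$ be the
transition probability of one phase on fresh examples. States at the end of the stream
are absorbing. The run is a Markov chain with this kernel, and it finishes within
$\nu=\lfloor20c/s\rfloor+1\le d$ phases.

Let $\E_0$ denote expectation when all labels are replaced by independent uniform signs.
The true law of example $i$ has density $1+\zeta_i$ with respect to this law, where
$\zeta_i=\theta_{j_i}y_iF_W(\xi_i)$. The state $\sigma'$ specifies the closing step $t$.
Let $I$ be the set of examples in the phase before step $t$. Then
\[
K_\theta(\sigma,\sigma')=\E_0\Big[\one\{\text{the phase ends in }\sigma'\}
\prod_{i\text{ in step }t}(1+\zeta_i)\prod_{i\in I}(1+\zeta_i)\Big].
\]
Write $\zeta_J=\prod_{i\in J}\zeta_i$. Grouping large subsets by their $r$ last elements
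gives
\begin{equation}\label{eq:split}
\prod_{i\in I}(1+\zeta_i)=\sum_{J\subseteq I,\,|J|<r}\zeta_J
+\sum_{J\subseteq I,\,|J|=r}\zeta_J\prod_{i\in I,\,i<\min J}(1+\zeta_i).
\end{equation}
Define $\widetilde K_\theta$ by keeping only the first sum, and let it equal $K_\theta$ at
absorbing states. Its entries are polynomials in $\theta$ of degree at most
$r-1+q\le2s/d$. Put
$e_\theta(W,\sigma)=\sum_{\sigma'}|K_\theta(\sigma,\sigma')-\widetilde K_\theta(\sigma,\sigma')|$.

\begin{lem}\label{lem:phase}
For every joint law of $(W,\sigma)$ in which $W$ is uniform,
$\E\sum_\theta e_\theta(W,\sigma)\le2^{-s/25}$.
\end{lem}

\begin{proof}
Fix $\theta$, a closing step $t$, and a set $J$ of $r$ examples before step $t$. The
factors $1+\zeta_i$ that accompany $\zeta_J$ define a hybrid experiment. In it, the
examples before $\min J$ and those of step $t$ have true labels, and the other labels are
uniform. The contribution of $(\theta,t,J)$ is at most
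\begin{equation}\label{eq:term}
\E_{\rm hybrid}\big[\chi(W,\sigma,\sigma')\,\one\{\text{the phase closes at }t\}\,\zeta_J\big]
\end{equation}
for suitable signs $\chi$, where $\sigma'$ is the state at the end of the phase. We take
$\chi=0$ if the phase starts after example $\min J$.

Condition on all token types, all uniform labels, and all $\xi_i$ with $i\notin J$. What
remains random is $\omega=(W,\sigma)$ and, independently, $u=(\xi_i)_{i\in J}$. Let $t'$ be
the step that contains $\min J$. Let $A$ and $B$ be the contents of the two machines at
the start of step $t'$, and add to $A$ the true labels in that step that precede $\min J$.
(If $\chi=0$, choose $A$ and $B$ arbitrarily.) These are functions of $\omega$, with at
most $M+S+q\le P-s$ bits each.

Consider the following protocol on $(A,B,u)$. Machine $a$ announces the added labels. The
machines then simulate steps $t',\dots,t-1$, and abort if the simulation is about to
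exceed $c_0$ bits. If it does not, they announce their working memories. Let $\tau$ record
the labels, the list of nonempty step transcripts, and either the abort or the working
memories. For fixed $u$, its level sets are rectangles. There are at most $4^{c_0}$ lists
of nonempty strings of total length at most $c_0$. Hence $\tau$ has at most
$2^{q+2c_0+2S+1}\le2^{s/4}$ values.

An abort means that the phase closed before step $t$. Otherwise $(\omega,\tau)$ determines
the number of bits sent before step $t$ and both working memories at its start. It also
determines both storages, since storage changes only as a function of nonempty
transcripts. The batch of step $t$, with its labels, is a function of $W$ under our
conditioning. So $\chi\cdot\one\{\text{the phase closes at }t\}$ is a function
$\psi(\omega,\tau)$. Moreover, $\zeta_J$ is a fixed sign times $\prod_{i\in J}F_W(\xi_i)$.
Since $rd\ge s$, Proposition~\ref{prop:xor} bounds \eqref{eq:term} by
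$2^{-(s/2-s/4)/4}=2^{-s/16}$.

There are at most $2^DN^{r+1}\le2^{s/50}$ triples $(\theta,t,J)$, and
$\frac1{16}-\frac1{50}\ge\frac1{25}$.
\end{proof}

\paragraph{Composing the Phases.}
Let $\epsilon=2^{-s/50}$. Call $(W,\sigma)$ \emph{bad} if $e_\theta(W,\sigma)>\epsilon$ for
some $\theta$. By Lemma~\ref{lem:phase}, each phase of the true run starts at a bad pair
with probability at most $\epsilon$. Set the rows of $\widetilde K_\theta$ at bad pairs to
zero. This does not change the degree bound, because badness does not depend on $\theta$.

For fixed $W$ and initial state $\sigma_0$, put
$p_\sigma(\theta)=\widetilde K_\theta^{\,\nu}(\sigma_0,\sigma)$. Its degree is at most
\[
Q=2\nu s/d\le40c/d+2s/d\le D/25 .
\]
Every row of $\widetilde K_\theta$ has $\ell_1$-norm at most $1+\epsilon$, so
$\sum_\sigma|p_\sigma(\theta)|\le(1+\epsilon)^\nu\le2$. Deleting the bad rows of $K_\theta$
changes the final law by at most $\nu\epsilon$ in $\ell_1$, on average over
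$(W,\sigma_0,\theta^*)$. Replacing the other rows by those of $\widetilde K_\theta$ changes
it by at most $(1+\epsilon)^\nu-1\le2\nu\epsilon$. So $(p_\sigma(\theta^*))_\sigma$ is
within $3d\epsilon$ of the true final law, on average.

Let $G_\sigma$ be the set of targets for which the output at the final state $\sigma$ has
loss at most $1/8$. Such a target differs from the sign vector of the output in at most
$D/4$ places. By Hoeffding's inequality, $G_\sigma$ has measure at most $e^{-D/8}$. By
Cauchy--Schwarz and \eqref{eq:hyper},
\[
\sum_\sigma\E_\theta\big[p_\sigma(\theta)\one_{G_\sigma}(\theta)\big]
\le e^{-D/16}\sum_\sigma\|p_\sigma\|_2
\le e^{Q-D/16}\sum_\sigma\|p_\sigma\|_1\le2e^{-D/50}.
\]
Finally, $3d\epsilon\le2^{-s/100}\le e^{-D/50}$, which proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:gelu}}\label{app:gelu}

Write $W$ for the vector of all $n$ weights in \eqref{eq:gelu}. Put $q_0=2Ld$ and
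$n_0=n-2Ld\ge(1-1/d)n$. We first show that $q_0$ activations locally determine almost all
the weights.

\begin{lem}\label{lem:rank}
For almost every $(W,x_1,\dots,x_{q_0})$, the Jacobian of
$W\mapsto(g_L(x_i))_{i\le q_0}$ has rank at least $n_0$.
\end{lem}

\begin{proof}
The minors are real analytic, so it suffices to find one point with this rank. We use two
limits. In both, a minor that is nonzero in the limit is nonzero shortly before it.

First replace each $V_\ell$ by $\varepsilon V_\ell$. As $\varepsilon\to0$, the function
$(g_L(x)-x)/\varepsilon$ and its derivatives in the weights converge to those of the
shallow network $\sum_{j=1}^{Ld}o_j\,\sigma(\langle w_j,x\rangle+\beta_j)$. Here $o_j$,
$w_j$ and $\beta_j$ run over the columns of the $V_\ell$, the rows of the $W_\ell$ and the
biases. Next replace $(o_j,w_j,\beta_j)$ by $(o_j/t,tw_j,t\beta_j)$ and let $t\to\infty$.
At inputs where no pre-activation vanishes, the Jacobian converges to that of the same
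network with ReLU activation.

In the ReLU network take $w_j=e_1$ and $\beta_j=-j$, and let $o_j$ run cyclically through
the standard basis. Consider perturbations with $\dot\beta_j=0$ and $(\dot w_j)_1=0$. They
form a space of dimension $n_0$, and we show that the Jacobian is injective on it.

At the input $(i+\frac12)e_1$, for $i\in[Ld]$, the output derivative is
$\sum_{j\le i}(i+\frac12-j)\dot o_j$. If all of these vanish, then every $\dot o_j=0$ by
induction. At the input $(\ell d+\frac12)e_1+e_i$, for $\ell\in[L]$ and $2\le i\le d$, the
derivative is then $\sum_{j\le\ell d}(\dot w_j)_i\,o_j$. If these vanish too, subtracting
consecutive values of $\ell$ gives $\dot w_j=0$ for all $j$, because $d$ consecutive $o_j$
form a basis. We used $Ld+L(d-1)\le q_0$ inputs.
\end{proof}

By Fubini's theorem, almost every dataset has the following property: for almost every $W$,
every $q_0$ of its examples give rank at least $n_0$. Fix such a dataset and keep its first
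$N'=8q_0=16Ld$ examples. Implied constants below are independent of $p$, the memories and
the protocol, and we may assume that $p$ is large.

We apply Lemma~\ref{lem:spectral} to the $m=8dN'$ real numbers
$Z_{ij}=\langle v_j,g_L(x_i)\rangle$. They lie in a fixed bounded interval $\Sigma$.

\paragraph{The Tables.}
Draw coefficients $u_{ijt}$ independently from the Fej\'er law, whose characteristic
function is $y\mapsto\max\{0,1-|y|/C_0\}$. Choose $C_0$ so large that the $8dk$
coefficients of one example all lie in $[-1,1]$ with probability at least $0.99$. Put
\[
T_{ij}(z)=\exp\Big(\mathrm i\,2^{kp}\sum_{t=1}^ku_{ijt}z^t\Big).
\]
The expectation in condition (i) vanishes unless the first $k$ power sums of
$(z_1,z_3,\dots)$ and $(z_2,z_4,\dots)$ differ by at most $C_02^{-kp}$. By Newton's
identities, the monic polynomials with these roots then have coefficients within
$O(2^{-kp})$. Ostrowski's theorem~\cite[Chapter VIII]{bhatia} states that two monic
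polynomials of degree $k$ with bounded coefficients that differ by at most $\varepsilon$
have roots that can be matched within $O(\varepsilon^{1/k})$. So (i) holds when $z\sim z'$
means $|z-z'|\le C_12^{-p}$, for a suitable constant $C_1$.

\paragraph{Unpredictability.}
The weights at which all the rank conditions hold form an open set of full measure. Inside
it choose a finite union $\Omega$ of closed boxes that fills $0.9$ of the cube $[-1,1]^n$.
For large $p$, $\Pr[W\in\Omega]\ge3/4$.

Fix $q_0$ examples, and let $g(W)$ list their activations. By continuity of the Jacobian,
each point of $\Omega$ has a box neighborhood and a set of $n_0$ coordinates such that
$\|W-W'\|=O(\|g(W)-g(W')\|)$ whenever $W,W'$ lie in the box and agree outside these
coordinates. Finitely many such boxes cover $\Omega$. Hence only $O(2^{p(n-n_0)})$ grid
points of $\Omega$ have $g(W)$ in a given ball of radius $O(2^{-p})$.

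Let $I$ be a set of at least $m/4=16q_0d$ pairs $(i,j)$. At least $q_0$ examples occur in
$d$ or more of these pairs, since otherwise $|I|<8dq_0+dN'=m/4$. For such an example, the
conditions $Z_{ij}\sim z_{ij}$ confine $g_L(x_i)$ to a ball of radius $O(2^{-p})$.

Let $\cE$ be the event that $W\in\Omega$ and $\mu_A(A),\mu_B(B)\ge2^{-M-3}$. Then
$\Pr[\cE]\ge1/2$. For $|I|\ge m/4$, the conditional probabilities in (ii) are at most
$2^{-H}$, where
\[
H=pn_0-M-O(1)\ge\tfrac34\gamma P-O(1).
\]
Thus (ii) holds with $\Delta=H/3$ and $\lambda=4H/(3m)$. Indeed, $\Delta-\lambda|I|$ is
positive for $|I|<m/4$, and is always at least $-H$.

\paragraph{The Test.}
Run the protocol on each of the $N'$ examples, with coefficients $u_i=(u_{ijt})_{j,t}$ and
independent coins, and call the outputs $\hat y_i$. If a coefficient of $u_i$ is outside
$[-1,1]$, set $\hat y_i=0$ without communication. Include the coins in the public input.
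Given $\omega=(W,A,B)$, the variables $\exp(\mathrm i\,2^{kp}(y(i,u_i)-\hat y_i))$ are
independent. Each has a mean with real part at least $0.89\cos(2^{-p})-0.11\ge1/2$.

Let $\psi(\omega)$ cancel the phase of the product of these means. Then
$\Gamma=\psi(\omega)\prod_i\exp(-\mathrm i\,2^{kp}\hat y_i)$ is an $N'c$-bit test, and
$\E[\one_\cE\Gamma\prod_{i,j}T_{ij}(Z_{ij})]\ge2^{-N'-1}$. Lemma~\ref{lem:spectral} gives
\[
N'c\ge\frac{2H}3-\frac Mk-m\log k-2N'-2\ge\frac{\gamma P}4-O(1).
\]
Since $P\ge2Ld^2p$ and $N'=16Ld$, the theorem follows.\qed

\section{Limitations and Open Directions}

\paragraph{Trained Models.}
The sharp constant is proved for a network designed to be hard. Theorem~\ref{thm:gelu}
covers a standard backbone, but it needs a polynomial head and a precision that is large
in terms of the network and dataset. We do not prove a bound for trained language models
at low precision, whose activations may well be compressible.

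\paragraph{Ample Memory.}
Corollary~\ref{cor:K} is silent when one side of every cut can hold the model. In
particular, many small machines with a high total redundancy are not covered. Our bounds
also do not apply to a machine whose disk can hold the model, where the reason for
splitting is speed of computation.

\paragraph{Several Passes.}
Theorem~\ref{thm:train} treats one pass, and lets raw data enter only the working memory.
Theorem~\ref{thm:gelu} allows repeated data, but bounds single queries. An end-to-end bound
for several passes with one undivided memory remains open.

\end{document}
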